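# Sharp Width Thresholds for Curriculum Training in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model uses one network at many noise levels, so accuracy at one level can cost accuracy at another. We determine this cost for one-hidden-layer denoisers without noise conditioning, on sparse data with $d$ coarse features of amplitude $1$ and $d$ fine features of amplitude $d^{-c_0}$. A recent analysis states that a curriculum gives a network of width $d^{1.1}$ low-noise risk $O(d^{-2})$ together with high-noise risk $\Theta(d^{-2c_0})$. We prove that these two guarantees require width $\Omega(d^{2-c_0})$, whatever the weights and activations, so that statement fails for $c_0<0.9$. We then prove a stronger separation at the correct width. Slightly above $d^{2-c_0}$, a polynomial-time curriculum attains low-noise risk $d^{-K}$ for any prescribed $K$, and asymptotically the Bayes risk at high noise. The curriculum sets hidden weights from samples and trains the output layer. In contrast, every stationary point of the uniform-noise loss misses the fine features at all widths $o(d^2/\log d)$. Both exponents, $2-c_0$ and $2$, are sharp.

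## 1. Introduction

Diffusion models learn to recover clean data from Gaussian corruptions of varying strength (Ho et al., 2020). Under strong noise only the dominant structure can be recovered. Under weak noise the faint details matter too. These tasks share parameters and can interfere with each other (Go et al., 2023). Training from high noise to low noise improves results in practice (Kim et al., 2025).

Anonymous (2026) proposed a model for this effect: a one-hidden-layer ReLU denoiser on two-scale sparse data, trained by lowering the noise while unfreezing neurons. The main generalization result of that paper, its Theorem 5, concerns width $m=d^{1.1}$. It states that curriculum training and standard training both have high-noise risk $\Theta(d^{-2c_0})$, and that their low-noise risks are $O(d^{-2})$ and $\Theta(d^{-2c_0})$ respectively.

However, a neuron sensitive enough to detect a faint feature also responds to strong noise. This raises two questions.

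- **Compatibility:** How much high-noise accuracy must a network give up to recover fine features?
- **Separation:** At which widths can a curriculum do what standard training cannot?

We answer both in the same data model and architecture. Our contributions are the following.

1. **A trade-off that holds for every network.** Recovering a constant fraction of the fine features at low noise costs $\Omega(d^{2-3c_0}/m)$ at high noise (Theorem 1). The earlier theorem therefore needs a larger width when $c_0<0.9$.

2. **Failure of standard training up to nearly quadratic width.** Every sufficiently converged solution of the uniform-noise objective misses the fine features when $m=o(d^2/\log d)$ (Theorem 2). The earlier claim concerned one algorithm at width $d^{1.1}$.

3. **A curriculum that attains the trade-off.** One trained network has low-noise risk $d^{-K}$ and matches the lower bound up to an arbitrarily small power of $d$ (Theorem 3). This gives a separation with exact leading constants, on a window of widths whose two exponents are sharp (Theorem 4).

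### 1.1. Related Works

**Curricula and Noise Allocation.** The closest work is Anonymous (2026), from which we take the model and the idea of coupling a noise schedule with unfreezing. Kim et al. (2025) introduced the high-to-low curriculum. Gnanasambandam & Chan (2020) observed that uniform sampling underserves low noise, and adapted the sampling distribution to a target risk curve. Our pacing rule follows their idea. Ambrogioni et al. (2026) study statistically optimal noise allocation, and Bardone et al. (2026) study the order in which data statistics are learned.

**Denoisers Shared across Noise Levels.** Kadkhodaie et al. (2026) show that an unrestricted denoiser can infer the noise level when the data have low intrinsic dimension. Our results measure the width a shallow network needs in place of that information. Liu (2026) proves a two-level incompatibility for proximal denoisers with a common regularizer. Kang et al. (2026) analyze width at each noise level separately and leave the effect of parameter sharing open.

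**Lower Bounds for Shallow Networks.** Harmonic expansions of ridge functions underlie the depth separations of Eldan & Shamir (2016), Daniely (2017) and, in the Hermite basis, Bortolotto et al. (2026). Bounding the number of ridge terms by the rank of a flattened tensor is the classical catalecticant method (Reznick, 1992). We combine it with a Laguerre identity to compare one network at two noise levels.

## 2. Diffusion Model

A clean sample $x_0\in\mathbb R^{d_1}$ is observed as $x_\tau=x_0+\tau\epsilon$, where $\epsilon\sim\mathcal N(0,I_{d_1})$. A denoiser $g$ gives the score estimate $(g(x_\tau)-x_\tau)/\tau^2$ (Vincent, 2011). Its population risk at level $\tau$ is

$$\mathcal L(g;\tau)=\mathbb E\|g(x_\tau)-x_0\|^2 .$$

Given $\tau_{\min}<\tau_1<\tau_{\max}$, we write $\mathcal L_{\rm low}$, $\mathcal L_{\rm high}$ and $\mathcal L_{\rm unif}$ for the averages of $\mathcal L(g;\tau)$ over $[\tau_{\min},\tau_1]$, $[\tau_1,\tau_{\max}]$ and $[\tau_{\min},\tau_{\max}]$.

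## 3. Target-Paced Joint Scheduling

**Standard training** aims to minimize $\mathcal L_{\rm unif}$. We call a network *$\zeta$-converged* if no change of its output layer lowers $\mathcal L_{\rm unif}$ by more than $\zeta$. The loss is convex in that layer, so every stationary point is $0$-converged, however the hidden layer was obtained.

**Joint scheduling** uses a target curve $R(\tau)$, a tolerance $\beta$, a finite grid $\mathcal T$ of noise levels, and two groups of neurons. Output weights start at zero. Each step proceeds as follows.

1. Draw a fresh batch of $B$ pairs $(x_0,\epsilon)$ and compute the batch loss at each allowed level of $\mathcal T$.
2. If every such loss is at most $R(\tau)+\beta/2$, end the stage.
3. Otherwise, at the highest level that misses this target, take a gradient step of size $\eta$ on the unfrozen output weights.

Stage I allows the levels above $\tau_1$ and trains only the coarse group. Stage II allows all levels and trains both groups.

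Hidden weights are *imprinted*: they are set to rescaled training inputs, in the spirit of Qi et al. (2018). The single-example gradient with respect to a hidden weight is also a multiple of the input. Imprinting thus gives, up to sign, the direction of one very large gradient step.

## 4. Main Theoretical Results

### 4.1. Key Theoretical Insights

Write $\alpha$ for the fine amplitude. We ignore logarithms in this overview.

**(I) Fine-feature detectors fire falsely at high noise.** A detector responding on an interval of length $\alpha$ fires under unit noise with probability about $\alpha$. With $d$ detectors, this costs $d\alpha^3$. Averaging $m/d$ different detectors per feature reduces the cost to $d^2\alpha^3/m$. No cancellation between neurons does better.

**(II) Standard training finds this cost too high.** Uniform sampling visits low noise with probability about $\alpha$, and recovery saves $\alpha^2$ there. The gain $\alpha^3$ exceeds the cost only when $m\gtrsim d^2$.

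**(III) A curriculum can afford it much earlier.** The unavoidable high-noise risk is of order $\alpha^2$. The cost is negligible next to it once $m\gg d^2\alpha$.

### 4.2. Definitions and Assumptions

**Definition 1 (Denoising network).** A *ridge network* of width $m$ is
$$g(x)=\sum_{i=1}^m v_i\,\phi_i(\langle w_i,x\rangle),\qquad v_i,w_i\in\mathbb R^{d_1},$$
where each $\phi_i$ is measurable with at most polynomial growth. A *ReLU network* has $\phi_i(y)=(y-b_i)_+$. As in Anonymous (2026), the network does not receive $\tau$.

**Definition 2 (Two-scale sparse coding).** The data are
$$x_0=\mathbf M_1z_1+\alpha\mathbf M_2z_2,\qquad \alpha=\Theta(d^{-c_0}),\quad c_0\in(0,1).$$
The $2d$ columns $\mathbf M_{kj}$, called atoms, are orthonormal. The coordinates of $z_1,z_2\in\{0,\pm1\}^d$ are independent and symmetric, and each is nonzero with probability $p=C_z/d$. The energy of the fine component is $\mathcal E=C_z\alpha^2$.

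Setting the coarse amplitude to $1$ is only a choice of units.

**Training Setup.** Fix $K\ge3$ and $\delta\in(0,1)$. Put
$$N=\Big\lfloor\frac{\delta}{40}\log_2d\Big\rfloor,\qquad J=3N,\qquad \Delta=32^{-N},\qquad \mu_l=\frac{J+l}{16J}\quad(l\in[J]).$$

- *Coarse group.* Draw $\lceil d\log^2d\rceil$ clean samples $x_0'$. Each gives two neurons with $w=x_0'$ and biases $1/3$ and $2/3$.
- *Fine group.* For each $l\in[J]$, draw $n_0=\lfloor m\Delta/(2J)\rfloor$ noisy samples $x'=x_0'+\alpha\epsilon'/(\mu_l\sqrt{d_1})$. Each gives a *block* of neurons with common weight $w=\mu_lx'/\alpha^2$. The biases are $\pm\mu_l+k\Delta$, for all integers $k$ with $|k\Delta|\le1/64$.

A block has at most $1/\Delta$ neurons, so the total is at most $m$ when $m\ge d^{1+\delta}$. We take $\beta=d^{-K}$ and

$$R(\tau)=\begin{cases}0,&\tau\le\tau_1,\\[2pt] \mathcal E\big(1+d^{-\delta/50}\,\mathbf 1\{\tau<\alpha\}\big)+\dfrac{d^{2+\delta}\alpha^3}{m\tau},&\tau>\tau_1.\end{cases}\tag{1}$$

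The learner knows the scalar parameters of the model but not the dictionaries.

### 4.3. Risk under Different Training Methods

All statements hold for sufficiently large $d$. The lower bounds need only Condition 1, which includes the setting of Anonymous (2026).

**Condition 1.** $\tau_{\max}=\kappa_1/\sqrt{\log d}$ and $\tau_1=\kappa_2\alpha/\sqrt{\log d}$ for constants $\kappa_1,\kappa_2>0$. Also $0<\tau_{\min}\le\tau_1/2$, $2d\le d_1\le d^{O(1)}$, and $m\ge d$.

**Condition 2.** $d_1\ge d^2$, $d^{1+\delta}\le m\le d^3\alpha$, and $\kappa_1,\kappa_2\le\kappa_0$ for a sufficiently small constant $\kappa_0=\kappa_0(K,\delta)\le1$.

**Theorem 1 (High-Noise Cost of Fine Features).** *Assume Condition 1 and $m\le d^3/\log^2d$. For each $\theta\in(0,1)$ there is $c>0$ such that every ridge network of width $m$ with $\mathcal L_{\rm low}(g)\le(1-\theta)\mathcal E$ satisfies*

$$\mathcal L(g;\sigma)\ge\mathcal E+\frac{c\,d^2\alpha^3}{m\sigma\log^{3/2}d}\qquad\text{for all }\sigma\in[\alpha,\tau_{\max}],\tag{2}$$

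$$\mathcal L_{\rm high}(g)\ge(1-o(1))\,\mathcal E+\frac{c\,d^2\alpha^3}{m}.\tag{3}$$

**Remark 1.** Let $m=d^{1.1}$ and $\mathcal L_{\rm low}=O(d^{-2})$. Then (3) gives $\mathcal L_{\rm high}=\Omega(d^{0.9-c_0}\alpha^2)$. So no network satisfies both parts of Theorem 5 of Anonymous (2026) when $c_0<0.9$. If that theorem is read pointwise in $\tau$, then (2) at $\sigma=\alpha$ rules it out for every $c_0$. The step that fails is from its Eq. (335) to Eq. (336): the noise-averaged fine output is small, but its variance is not controlled.

Exact purity of neurons does not help. If each pair $w_i,v_i$ is parallel to a single atom, the network merges into $2d$ ridge terms. Recovering the fine features then forces $\mathcal L_{\rm high}=\Omega(d^{1-c_0}\mathcal E)$, however many neurons there are.

**Theorem 2 (Loss of Fine Features under Standard Training).** *Assume Condition 1. Every $\zeta$-converged ridge network of width $m$ satisfies*

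$$\mathcal L_{\rm low}(g)\ge(1-C\gamma)\,\mathcal E,\qquad \gamma=\Big(\frac{m\log d}{d^2}\Big)^{1/2}+\Big(\frac{m\log d}{d^2}\cdot\frac{\zeta}{\alpha^3}\Big)^{1/3}.\tag{4}$$

*In particular, $\mathcal L_{\rm low}(g)\ge(1-o(1))\mathcal E$ if $m=o(d^2/\log d)$ and $\zeta=O(\alpha^3)$.*

**Remark 2.** The value $\mathcal E$ is the error of ignoring the fine features entirely. The bound covers global minimizers, so better optimization cannot avoid it. It also covers any curriculum whose last stage is uniform sampling run to convergence.

**Theorem 3 (Risk Curve under Joint Scheduling).** *Assume Conditions 1 and 2. One can choose $|\mathcal T|$, $B$ and $1/\eta$ polynomial in $d$ so that, with probability $1-O(1/d)$, joint scheduling stops after polynomially many steps. It returns a ReLU network of width at most $m$ with*

$$\mathcal L(g_{\rm joint};\tau)\le R(\tau)+d^{-K}\qquad\text{for every }\tau\in[\tau_{\min},\tau_{\max}].\tag{5}$$

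**Remark 3.** At every level in $[\alpha,\tau_{\max}]$, the term $d^{2+\delta}\alpha^3/(m\tau)$ matches (2) up to a factor $O(d^\delta\log^{3/2}d)$. The theorem applies at width $d^{1.1}$ with $\delta\le 0.1$. There it gives low-noise risk $d^{-K}$ in place of $O(d^{-2})$, at nearly the smallest possible high-noise cost.

**Theorem 4 (Generalization across Noise Regimes).** *Assume Conditions 1 and 2. Let $g_{\rm std}$ be any $o(\alpha^3)$-converged network with the same hidden layer as $g_{\rm joint}$. The following hold with probability $1-O(1/d)$.*

*If $d^{2-c_0+2\delta}\le m=o(d^2/\log d)$, then:*

*(a) At high noise, both methods asymptotically attain the Bayes risk of a denoiser that knows $\tau$:*
$$\mathcal L_{\rm high}(g_{\rm joint})=(1+o(1))\,\mathcal E,\qquad \mathcal L_{\rm high}(g_{\rm std})=(1+o(1))\,\mathcal E .$$

*(b) At low noise, they are separated:*
$$\sup_{\tau\in[\tau_{\min},\tau_1]}\mathcal L(g_{\rm joint};\tau)\le d^{-K},\qquad \mathcal L_{\rm low}(g_{\rm std})=(1+o(1))\,\mathcal E .$$

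*Outside this window:*

*(c) If $m=o(d^{2-c_0})$, every ridge network of width $m$ with $\mathcal L_{\rm high}=O(\mathcal E)$ has $\mathcal L_{\rm low}\ge(1-o(1))\mathcal E$.*

*(d) If $m\ge d^{2+2\delta}$, the average of $\mathcal L(g_{\rm std};\tau)$ over $[\tau_{\min},\,2\alpha/\sqrt{\log d}]$ is at most $(1-\kappa_2/6)\mathcal E$.*

**Remark 4.** Since $\delta$ is arbitrary, (a)–(c) show that the exponent $2-c_0$ is sharp. The uniform loss does not depend on $\tau_1$, so Theorem 2 also applies with $\kappa_2=2$. Part (d) shows that this conclusion fails above width $d^{2+2\delta}$. Hence the exponent $2$ in Theorem 2 is sharp as well.

## 5. Conclusion

In the two-scale model there are three width regimes. Below $d^{2-c_0}$, no network is accurate in both noise regimes. Between $d^{2-c_0}$ and $d^2$, a curriculum finds such a network and converged standard training does not. Above $d^2$, the uniform objective begins to reward the fine features.

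## Impact Statement and Limitations

This work is theoretical and reports no experiments.

The positive result uses imprinted hidden weights and an adaptive schedule. It does not analyze simultaneous SGD on both layers, which is the procedure considered by Anonymous (2026). Imprinting relies on each sample having $O(1)$ active atoms on average. The result also needs Condition 2, and the degree of the polynomial running time grows with $K$. We show that uniform weighting at convergence is an obstacle, but not that freezing or a particular stage order is necessary. The lower bounds do not cover deeper or noise-conditioned networks.

## Overview of Appendix

- **Appendix A:** notation and proof sketch.
- **Appendix B:** technical lemmas.
- **Appendix C:** lower bounds (Theorems 1 and 2).
- **Appendices D and E:** reference networks for Stages I and II.
- **Appendix F:** convergence of training (Theorem 3).
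- **Appendix G:** generalization (Theorem 4).

## A. Notation and Proof Sketch

### A.1. Notation

The constants $c,C>0$ do not depend on $d$, $m$ or the network. We write $\xi$ for a standard normal variable and $\varphi_s$ for the density of $s\xi$. For a denoiser $g$, let $f=\mathbf M_2^\top g$ and

$$F(\tau)=\mathbb E\|f(x_\tau)\|^2,\qquad H(\tau)=\mathbb E\langle f(x_\tau),\alpha z_2\rangle,\qquad P(\tau)=\mathbb E\big\|\mathbb E[\alpha z_2\mid x_\tau]\big\|^2 .$$

The risk is the sum of the error orthogonal to $\mathbf M_2$ and the *fine risk* $\mathcal E-2H+F$. We have $P\le\mathcal E$ and $|H|\le\sqrt{PF}$. Therefore

$$\mathcal L\ge\mathcal E-2H+F,\qquad 2H-F\le P,\qquad 2H-F/2\le2P.\tag{6}$$

### A.2. Proof Sketch

**Step 1: Compare two noise levels.** We expand the network in Hermite polynomials at a high level $\sigma$. Each coefficient tensor flattens to a matrix of rank at most $m$. The low-noise correlation $H(\tau)$ is a sum of weighted traces of these matrices, so it is bounded in terms of $\sqrt{mF(\sigma)}$. Both lower bounds follow.

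**Step 2: Build detectors that switch off on average.** We construct a piecewise linear bump that is flat at its center and almost vanishes after Gaussian smoothing. Averaging over imprinted weights smooths this bump at a scale set by the norm of the input. At high noise, essentially only the sampling fluctuation remains.

**Step 3: Train.** These detectors give output weights that meet every target. Each training step moves closer to those weights by a fixed amount, so training stops.

## B. Technical Lemmas

**Lemma 1 (Trace inequality).** *Let $G:\mathbb R^n\to\mathbb R^n$ be a ridge network of width $m$. Let $(e_j)_{j\in\mathcal I}$ be orthonormal, $G_j=\langle e_j,G\rangle$, and $\epsilon\sim\mathcal N(0,I_n)$. For $a>0$ and $0<t<1$,*

$$\Big|\sum_{j\in\mathcal I}\tfrac12\mathbb E\big[G_j(ae_j+t\epsilon)-G_j(-ae_j+t\epsilon)\big]\Big|\le a\,e^{a^2/(4(1-t^2))}\sqrt{\frac{m\,\mathbb E\|G(\epsilon)\|^2}{t^3}}.$$

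*Proof.* Complete $(e_j)$ to an orthonormal basis and use it for coordinates. Absorbing scales into $\phi_i$, assume $\|w_i\|=1$. Expand $\phi_i=\sum_kc_{i,k}h_k$ in the orthonormal Hermite polynomials $h_k=\mathrm{He}_k/\sqrt{k!}$. For each $y$, the density of $\mathcal N(y,t^2)$ relative to $\mathcal N(0,1)$ is bounded. We may therefore take expectations term by term. Even degrees cancel in the difference.

Put $\varrho=1-t^2$ and $s=a^2/(2\varrho)$. Define the normalized Laguerre polynomials
$$\ell_k(y)=\frac{L_k^{(1/2)}(y)}{L_k^{(1/2)}(0)}=\sum_{i=0}^k\binom ki\frac{(-y)^i}{(3/2)_i},$$
where $(\cdot)_i$ is the rising factorial. We use two classical facts (Abramowitz & Stegun, 1964, §22.5 and 22.14.13):
$$\mathrm{He}_{2k+1}(y)=(-1)^k(2k+1)!!\,y\,\ell_k(y^2/2),\qquad |\ell_k(y)|\le e^{y/2}\quad(y\ge0).$$
The Hermite generating function gives $\mathbb E\,\mathrm{He}_k(y+t\xi)=\varrho^{k/2}\mathrm{He}_k(y/\sqrt\varrho)$. Hence

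$$\mathbb E\,h_{2k+1}(ay+t\xi)=a\,u_k\,y\,\ell_k(sy^2),\qquad u_k=\frac{(-\varrho)^k(2k+1)!!}{\sqrt{(2k+1)!}},\tag{7}$$

and
$$\sum_ku_k^2=\sum_k\frac{(3/2)_k}{k!}\varrho^{2k}=(1-\varrho^2)^{-3/2}\le t^{-3}.$$

Consider the square matrices
$$T_k=\sum_{i=1}^mc_{i,2k+1}\,(v_i\otimes w_i^{\otimes k})(w_i\otimes w_i^{\otimes k})^\top .$$
Each has rank at most $m$, and
$$\|T_k\|_F^2=\sum_{i,i'}c_{i,2k+1}c_{i',2k+1}\langle v_i,v_{i'}\rangle\langle w_i,w_{i'}\rangle^{2k+1}.$$
This is the squared Gaussian $L^2$ norm of the degree-$(2k+1)$ component of $G$. Thus $\sum_k\|T_k\|_F^2\le\mathbb E\|G(\epsilon)\|^2$.

Let $D_k$ be the diagonal matrix whose entry at $(j,j_1,\dots,j_k)$ is
$$\mathbf 1\{j\in\mathcal I\}\;\ell_{\#\{l\,:\,j_l=j\}}(s).$$
Then $\|D_k\|_{\rm op}\le e^{s/2}$. If $Y\sim\mathrm{Bin}(k,y)$, then $\mathbb E\binom Yi=\binom kiy^i$, so $\mathbb E\,\ell_Y(s)=\ell_k(sy)$. The squared coordinates of $w_i$ form a probability vector. Summing over $j_1,\dots,j_k$ therefore gives
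$$\operatorname{tr}(D_kT_k)=\sum_ic_{i,2k+1}\sum_{j\in\mathcal I}v_{ij}w_{ij}\,\ell_k(sw_{ij}^2).$$

By (7), the sum in the lemma equals $a\sum_ku_k\operatorname{tr}(D_kT_k)$. The rank bound gives
$$|\operatorname{tr}(D_kT_k)|\le\|D_k\|_{\rm op}\|T_k\|_*\le e^{s/2}\sqrt m\,\|T_k\|_F .$$
Cauchy–Schwarz in $k$ finishes the proof. □

**Lemma 2 (Coupling of noise levels).** *Let $g$ be a ridge network of width $m$, let $\sigma\ge\alpha$, and let $\lambda^3\ge16m\sigma F(\sigma)/d^2$. Then*

$$2H(\tau)\le\mathcal E(\lambda/\tau)^{3/2}\quad(0<\tau\le\sigma/2),\qquad \mathcal L_{\rm low}(g)\ge\mathcal E(1-6\lambda/\tau_1).\tag{8}$$

*Proof.* Independence and symmetry of the code give
$$H(\tau)=\frac{\alpha p}{1-p}\,\mathbb E_{x_0}\sum_{j:\,z_{2j}=0}\tfrac12\mathbb E_\epsilon\big[f_j(x_0+\alpha\mathbf M_{2j}+\tau\epsilon)-f_j(x_0-\alpha\mathbf M_{2j}+\tau\epsilon)\big].$$
For fixed $x_0$, apply Lemma 1 to $G(y)=\mathbf M_2f(x_0+\sigma y)$, with $a=\alpha/\sigma\le1$ and $t=\tau/\sigma\le1/2$. Average over $x_0$ using Jensen's inequality. Since $e^{1/3}/(1-p)\le2$,
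$$H(\tau)\le2p\alpha^2\sqrt{m\sigma F(\sigma)/\tau^3}.$$
As $p\alpha^2=\mathcal E/d$, this is the first claim.

Since $\tau_1\le\sigma/2$, we get $\mathcal E-\mathcal L(g;\tau)\le\mathcal E\min\{1,(\lambda/\tau)^{3/2}\}$ on the low-noise interval. The minimum integrates to $3\lambda$ over $(0,\infty)$, and the interval has length at least $\tau_1/2$. □

**Lemma 3 (Recoverable fine energy).** *We have $P(\tau)\le\frac p{1-p}\mathcal E\sinh(\alpha^2/\tau^2)$. In particular, $P(\tau)\le2p\mathcal E\alpha^2/\tau^2$ for $\tau\ge\alpha$.*

*Proof.* The posterior of $z_{2j}$ depends only on $\langle\mathbf M_{2j},x_\tau\rangle$, whose density is at least $(1-p)\varphi_\tau$. Therefore
$$\mathbb E\big[\mathbb E[z_{2j}\mid x_\tau]^2\big]\le\frac{p^2}{4(1-p)}\int\frac{(\varphi_\tau(y-\alpha)-\varphi_\tau(y+\alpha))^2}{\varphi_\tau(y)}\,dy=\frac{p^2}{1-p}\sinh\frac{\alpha^2}{\tau^2}.$$
Multiply by $d\alpha^2$. For the last claim, use $\sinh y\le1.2y$ on $[0,1]$. □

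For the next two lemmas, set
$$Q=\lceil(K+4)\log d\rceil,\qquad r_0=1/256,\qquad s_*=r_0/(2\sqrt Q).$$
The construction uses a maximally flat polynomial, as in filter design (Herrmann, 1971), and the standard cutoff made of repeated box convolutions.

**Lemma 4 (Detector profile).** *There is an even, continuous, piecewise linear function $\psi$ with knots in $\Delta\mathbb Z$, support in $[-1/64,1/64]$, and $|\psi|\le8^N$. With $\Psi_s=\psi*\varphi_s$, it satisfies:*

1. *$|\psi-1|\le e^{-Q}$ on $[-r,r]$, where $c(K,\delta)\le r\le r_0$ for a constant $c(K,\delta)>0$.*
2. *$|\Psi_s(y)|\le8^Ne^{-Q}$ whenever $s\ge s_*$ or $|y|\ge1/32$.*
3. *$|\Psi_s(0)-1|\le1+2^{-N}$ for all $s>0$.*

*Proof.* Define
$$\Pi(u)=N\binom{2N}N\int_0^uy^{N-1}(1-y)^N\,dy=\sum_{k=N}^{2N}c_ku^k .$$
This polynomial increases from $0$ to $1$ on $[0,1]$. Expanding the integrand gives $\sum|c_k|\le8^N$. Since $\Pi(e^y)=1+O(y^{N+1})$ near $0$, we have $\sum c_k=1$ and $\sum c_kk^i=0$ for $1\le i\le N$. Set
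$$\Omega=20Q/r_0,\qquad \omega_k=\Omega\sqrt{k/N}\in[\Omega,\sqrt2\,\Omega],\qquad \psi_0(y)=\sum_kc_k\cos(\omega_ky).$$

Let $U$ be the convolution of $\mathbf 1_{[-2r_0,2r_0]}$ with $Q$ uniform densities on $[-r_0/Q,r_0/Q]$. Then $0\le U\le1$, $U=1$ on $[-r_0,r_0]$, and $U=0$ outside $[-3r_0,3r_0]$. Placing one derivative on each of $i$ uniform factors gives $\|U^{(i)}\|_\infty\le(Q/r_0)^i$ for $i\le Q$.

Let $\psi$ be the linear interpolant of $U\psi_0$ on $\Delta\mathbb Z$. Since $\Delta\Omega\to0$, it has the stated support and size.

*Property 1.* The vanishing moments and Taylor's theorem give
$$|\psi_0(y)-1|\le8^N\frac{(\sqrt2\,\Omega|y|)^{2N}}{(2N)!}\le\Big(\frac{2e\Omega|y|}N\Big)^{2N}.$$
Take $r=\frac N{4e\Omega}e^{-Q/(2N)}$. The right side is at most $e^{-Q}$ for $|y|\le2r$. The ratio $Q/N$ converges to a constant depending only on $K$ and $\delta$, so $r$ is bounded below. Finally $\Delta\le r$ and $2r\le r_0$, so the bound passes to $\psi$ on $[-r,r]$.

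*Property 2.* Let $s\ge s_*$. The function $\psi$ is the convolution of a triangular probability density with the measure that has mass $\Delta(U\psi_0)(j\Delta)$ at each point $j\Delta$. It therefore suffices to show, for all $y$ and all $\omega\in[\Omega,\sqrt2\,\Omega]$, that

$$\Big|\Delta\sum_je^{\mathrm i\omega j\Delta}G(j\Delta)\Big|\le e^{-Q},\qquad G(u)=U(u)\varphi_s(y-u).\tag{9}$$

Fourier inversion gives $\|\varphi_s^{(i)}\|_\infty\le s^{-1}(\sqrt Q/s)^i$ for $i\le Q$. By Leibniz's rule, $\|G^{(Q)}\|_\infty\le s_*^{-1}(3Q/r_0)^Q$.

Sum by parts $Q$ times. Each time we divide by $|e^{-\mathrm i\omega\Delta}-1|\ge\Omega\Delta/2$. The $Q$-th differences of $G$ are at most $\Delta^Q\|G^{(Q)}\|_\infty$, and at most $8r_0/\Delta$ of them are nonzero. So the left side of (9) is at most
$$\frac{8r_0}{s_*}\Big(\frac{6Q}{r_0\Omega}\Big)^Q=16\sqrt Q\,(0.3)^Q\le e^{-Q}.$$

If instead $s<s_*$, then $\Pr(|s\xi|>r_0)\le2e^{-2Q}$. For $|y|\ge1/32$, the support of $\psi$ then gives $|\Psi_s(y)|\le2\cdot8^Ne^{-2Q}$.

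*Property 3.* For $s\ge s_*$, use Property 2. For $s<s_*$, note that
$$\mathbb E\,\psi_0(s\xi)=\Pi\big(e^{-s^2\Omega^2/(2N)}\big)\in[0,1].$$
Also $\|\psi-U\psi_0\|_\infty\le\Delta\|(U\psi_0)'\|_\infty\le2\Omega\,4^{-N}$. Hence $\Psi_s(0)$ is within $2\Omega\,4^{-N}+2\cdot8^Ne^{-2Q}\le2^{-N}$ of $[0,1]$. □

The last lemma is Richardson extrapolation. It prevents the detectors from overshooting at intermediate noise.

**Lemma 5 (Extrapolation).** *Let $a_l=\prod_{k\ne l}\mu_k/(\mu_k-\mu_l)$ for $l\in[J]$. Then $\sum a_l=1$ and $\sum|a_l|\le8^J$. For all $y$ and all $s>0$,*
$$\Big|\sum_la_l\Psi_s(\mu_ly)-\Psi_s(0)\Big|\le\frac{8^N}{\sqrt{J!}}\Big(\frac{|y|}{8s}\Big)^J .$$

*Proof.* The $a_l$ are the Lagrange weights for evaluation at $0$, so they sum to $1$. Moreover,
$$|a_l|=\frac{(2J)!}{J!\,(J+l)\,(l-1)!\,(J-l)!}\le\binom{2J}J\binom{J-1}{l-1},$$
and these bounds sum to at most $8^J$. The Lagrange remainder for $\mu\mapsto\Psi_s(\mu y)$ is at most $|y|^J\|\Psi_s^{(J)}\|_\infty\prod_l\mu_l/J!$. Now use $\mu_l\le1/8$ and
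$$\|\Psi_s^{(J)}\|_\infty\le8^Ns^{-J}\,\mathbb E|\mathrm{He}_J(\xi)|\le8^Ns^{-J}\sqrt{J!}.\qquad\square$$

## C. Lower Bounds

### C.1. Proof of Theorem 1

Fix $\sigma\in[\alpha,\tau_{\max}]$ and take $\lambda^3=16m\sigma F(\sigma)/d^2$. By (8), the hypothesis forces $\lambda\ge\theta\tau_1/6$. That is,
$$F(\sigma)\ge\frac{\theta^3d^2\tau_1^3}{3456\,m\sigma}.$$
By (6) and Lemma 3,
$$\mathcal L(g;\sigma)\ge\mathcal E+\frac{F(\sigma)}2-2P(\sigma)\ge\mathcal E+\frac{\theta^3\kappa_2^3\,d^2\alpha^3}{6912\,m\sigma\log^{3/2}d}-\frac{4C_z^2\alpha^3}{d\sigma}.$$
Since $m\le d^3/\log^2d$, the last term is negligible next to the middle one. This proves (2).

Integrate (2) over $[\alpha,\tau_{\max}]$. Since $\alpha=o(\tau_{\max})$ and $\log(\tau_{\max}/\alpha)/\tau_{\max}=\Theta(\log^{3/2}d)$, we obtain (3). □

### C.2. Proof of Theorem 2

Integrals in this proof are over $[\tau_{\min},\tau_{\max}]$. Put $Z=\int F$.

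Replacing each $v_i$ by $(I-\mathbf M_2\mathbf M_2^\top)v_i$ makes the fine risk equal to $\mathcal E$ and leaves the remaining error unchanged. Since $g$ is $\zeta$-converged, $\int(F-2H)\le\zeta\tau_{\max}$. Equivalently,
$$Z/2\le\int(2H-F/2)+\zeta\tau_{\max}.$$

Some $\sigma\in[\tau_{\max}/2,\tau_{\max}]$ has $\sigma F(\sigma)\le2Z$. Lemma 2 therefore applies with $\lambda^3=32mZ/d^2$, and $\alpha\le\sigma/2$. We bound the integrand on two ranges.

- For $\tau\le\alpha$, (6) and (8) give $2H-F/2\le2\mathcal E\min\{1,(\lambda/\tau)^{3/2}\}$.
- For $\tau\ge\alpha$, (6) and Lemma 3 give $2H-F/2\le4p\mathcal E\alpha^2/\tau^2$.

Let $\rho=\sqrt{m\mathcal E}/d$, which is at least $p\alpha$. Integrating,

$$Z/2\le6\mathcal E\lambda+4\mathcal E\rho+\zeta\tau_{\max}.\tag{10}$$

Multiplying by $64m/d^2$ gives
$$\lambda^3\le384\rho^2\lambda+256\rho^3+64m\zeta\tau_{\max}/d^2 .$$
One of the three terms on the right is at least $\lambda^3/3$. Hence

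$$\lambda+\rho\le C\big(\rho+(m\zeta\tau_{\max}/d^2)^{1/3}\big)\le C'\gamma\tau_1.\tag{11}$$

The second inequality of (8) now gives (4). □

## D. Stage I: The Coarse Reference Network

A clean sample consists of one prescribed signed atom, at its own amplitude, with probability
$$\pi_0=(p/2)(1-p)^{2d-1}\ge c/d.$$
So with probability $1-d^{-\omega(1)}$, the coarse group contains every $\pm\mathbf M_{1j}$.

Let $\operatorname{ramp}(y)=3(y-\frac13)_+-3(y-\frac23)_+$. On this event, the coarse group can represent
$$g^{\rm c}(x)=\sum_j\mathbf M_{1j}\big[\operatorname{ramp}(\langle\mathbf M_{1j},x\rangle)-\operatorname{ramp}(-\langle\mathbf M_{1j},x\rangle)\big].$$
Its $j$-th coefficient equals $z_{1j}$ unless $|\tau\langle\mathbf M_{1j},\epsilon\rangle|>1/3$, and it always errs by at most $2$. For small $\kappa_0$ and every $\tau\le\tau_{\max}$,

$$\mathbb E\|g^{\rm c}(x_\tau)-\mathbf M_1z_1\|^2\le8d^{\,1-1/(18\kappa_1^2)}\le d^{-K-2}.\tag{12}$$

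Thus $\mathcal L(g^{\rm c};\tau)\le\mathcal E+d^{-K-2}$. For $\tau>\tau_1$, this is at most $R(\tau)+\beta/8$.

## E. Stage II: The Full Reference Network

**Lemma 6.** *Fix a grid $\mathcal T\subset[\tau_{\min},\tau_{\max}]$ of polynomial size. With probability $1-d^{-\omega(1)}$, the hidden layer admits output weights whose network $g^\circ$ satisfies $\mathcal L(g^\circ;\tau)\le R(\tau)+\beta/8$ on $\mathcal T$. All weights are bounded by a polynomial in $d$ that does not depend on $\mathcal T$.*

### E.1. Construction

Call a block *of type $(j,l)$* if it was drawn with index $l$ and its clean sample is $\alpha\mathbf M_{2j}$. We have $n_0\pi_0\ge d^{\delta/2}$. By a Chernoff bound, with probability $1-d^{-\omega(1)}$ every type occurs at least $n=\lceil n_0\pi_0/2\rceil$ times.

Condition on the clean samples, and keep the first $n$ blocks of each type. Their weights are
$$w_{jlk}=\frac1\alpha\Big(\mu_l\mathbf M_{2j}+\frac{\epsilon'_{jlk}}{\sqrt{d_1}}\Big),\qquad k\in[n],$$
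with independent standard Gaussian vectors $\epsilon'_{jlk}$. With probability $1-d^{-\omega(1)}$, every imprinting noise vector satisfies

$$\tfrac34\le\|\epsilon'\|/\sqrt{d_1}\le\tfrac32,\qquad |\langle\epsilon',\mathbf M\rangle|\le\log d\ \text{ for every atom }\mathbf M.\tag{13}$$

In particular, $1/2\le\|\alpha w_{jlk}\|\le2$.

Let $\chi_l(y)=\psi(y-\mu_l)-\psi(y+\mu_l)$. The two supports are disjoint, so $|\chi_l|\le8^N$. The function $\chi_l$ is compactly supported and piecewise linear, and its knots are biases of the block. It is therefore a linear combination of the block's ReLUs. The coefficients are its slope jumps, which are at most $4\cdot8^N/\Delta$. Define

$$\hat z_j(x)=\sum_{l=1}^J\frac{a_l}n\sum_{k=1}^n\chi_l(\langle w_{jlk},x\rangle),\qquad g^\circ=g^{\rm c}+\alpha\sum_j\mathbf M_{2j}\hat z_j .$$

All weights are polynomially bounded. Put $A=8^{J+N}=2^{12N}\le d^{0.3\delta}$. Then $|\hat z_j|\le A$, and

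$$\frac{A^2}n\le\frac{C\,dJ\,2^{29N}}m\le\frac{d^{1+0.75\delta}}m.\tag{14}$$

By (12), it remains to bound the fine risk. Write $t=\tau/\alpha$.

### E.2. Low Noise

Let $\tau\le\tau_1$. For a kept block, $\langle w_{jlk},x_\tau\rangle=\mu_lz_{2j}+e_1+e_2$, where
$$e_1=\frac{\langle\epsilon'_{jlk},x_0\rangle}{\alpha\sqrt{d_1}},\qquad e_2=\tau\langle w_{jlk},\epsilon\rangle .$$

The probability that $x_0$ has at least $i$ active atoms is at most $(2C_z)^i/i!$. So it has at most $\log d$ active atoms, except with probability $e^{-Q}$. In that case, (13) and $d_1\ge d^2$ give $|e_1|\le\log^2d/(\alpha d)\le r/2$.

The variable $e_2$ is Gaussian with standard deviation at most $2\kappa_2/\sqrt{\log d}$. For small $\kappa_0(K,\delta)$, we get $\Pr(|e_2|>r/2)\le e^{-Q}$.

When $|e_1+e_2|\le r$, Property 1 and the support of $\psi$ give $|\chi_l(\langle w_{jlk},x_\tau\rangle)-z_{2j}|\le e^{-Q}$. Each block therefore has $L^2$ error at most $C8^Ne^{-Q/2}$. Since $\sum a_l=1$, Minkowski's inequality bounds the fine risk by
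$$Cd\alpha^2A^2e^{-Q}\le d^{-K-2}.$$

### E.3. High Noise: Fluctuation

Let $\tau\in\mathcal T$ with $\tau>\tau_1$. For $z\in\{0,\pm1\}$, let $\|\cdot\|_z$ be the $L^2$ norm under the law of $x_\tau$ given $z_{2j}=z$. Put
$$q=\frac{d^{1+0.8\delta}}{mt}.$$
Since $m\le d^3\alpha$, we have $q\ge d^{-2}$. Let $\bar z_j(x)$ be the mean of $\hat z_j(x)$ over the vectors $\epsilon'_{jlk}$.

The support of $\chi_l$ has length at most $1/16$. If $\|\alpha w\|\ge1/2$, then given $x_0$ the variable $\langle w,x_\tau\rangle$ has density at most $1/t$. Hence
$$\|\chi_l(\langle w,\cdot\rangle)\|_z\le8^N/\sqrt t .$$
Multiply each summand of $\hat z_j$ by $\mathbf 1\{\|\alpha w_{jlk}\|\ge1/2\}$. This changes nothing on the event (13), and it changes the mean by at most $Ae^{-cd_1}$.

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $Y_i$ are independent centered elements of a separable Hilbert space with $\|Y_i\|\le b_i$, then
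$$\Pr\Big(\Big\|\sum Y_i\Big\|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2\sum b_i^2}\Big).$$
For our centered summands, (14) gives $\sum b_i^2\le4A^2/(nt)\le4d^{-0.05\delta}q$. Take a union bound over $j$, $z$ and $\tau$. With probability $1-d^{-\omega(1)}$,

$$\|\hat z_j-\bar z_j\|_z\le\sqrt q+Ae^{-cd_1}.\tag{15}$$

### E.4. High Noise: Mean

Let $X=\langle\mathbf M_{2j},x_\tau\rangle/\alpha=z+t\xi$ and $S=\|x_\tau\|/(\alpha\sqrt{d_1})$. Gaussian averaging over the imprinting noise gives
$$\bar z_j(x_\tau)=\sum_la_l\big[\Psi_S(\mu_l(X-1))-\Psi_S(\mu_l(X+1))\big].$$
The noise orthogonal to both dictionaries ensures $S\ge t/2$, except with probability $e^{-cd_1}$. We work on this event and distinguish two cases.

*Case $t\ge2s_*$.* Then $S\ge s_*$, and Property 2 gives $|\bar z_j|\le2Ae^{-Q}$.

*Case $t<2s_*$.* Then $\tau<\alpha$, and $|t\xi|\le1/2$ except with probability $e^{-2Q}$. Assume this inequality too.

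If $z=0$, both arguments of $\Psi_S$ have modulus at least $1/32$. Again $|\bar z_j|\le2Ae^{-Q}$.

If $z=1$, Property 2 bounds the second terms. Lemma 5 with $y=t\xi$ and Property 3 bound the first terms. Together they give
$$|\bar z_j-1|\le1+2^{-N}+\frac{8^N(|\xi|/4)^J}{\sqrt{J!}}+Ae^{-Q}.$$
Since $\mathbb E\xi^{2J}\le2^JJ!$ and $J=3N$, the third term has $L^2$ norm at most $8^N(\sqrt2/4)^{3N}\le2^{-N}$. The case $z=-1$ is symmetric.

The excluded events contribute $O(Ae^{-Q})$ to the $L^2$ norm, which is $o(\sqrt q)$. Let $e_\tau=2^{1-N}\mathbf 1\{\tau<\alpha\}$. Combining both cases with (15),
$$\|\hat z_j-z\|_z\le|z|(1+e_\tau)+2\sqrt q .$$
Using $\sqrt q\le dq$, the fine risk is at most
$$\mathcal E(1+e_\tau+2\sqrt q)^2+4d\alpha^2q\le\mathcal E(1+3e_\tau)+Cd\alpha^2q\le R(\tau).$$
Together with (12) and Section E.2, this proves Lemma 6. □

## F. Convergence of Training

We prove Theorem 3 by the classical relaxation argument for convex inequalities (Polyak, 1969). Condition on the events of Appendices D and E. Let $V$ be the matrix of output weights, and let $V^{\rm c}$ and $V^\circ$ be the output weights of $g^{\rm c}$ and $g^\circ$.

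**Parameters.** Choose a deterministic polynomial $\Lambda$ bounding $\|V^{\rm c}\|_F$ and $\|V^\circ\|_F$. The hidden weights and the moments of $x_\tau$ are polynomially bounded, and ReLU is Lipschitz. So there is a polynomial $\Gamma$, independent of the grid, such that for $\|V\|_F\le4\Lambda$ and $\tau\le1$:

- the per-example loss and its gradient have second moment at most $\Gamma^2$;
- the risk is $\Gamma$-Lipschitz in $\tau$.

Take a grid of mesh at most $\beta/(4\Gamma)$ that contains $\tau_{\min}$, $\tau_1$ and $\tau_{\max}$. Set
$$\eta=\frac\beta{16\Gamma^2},\qquad T=\Big\lceil\frac{40\Lambda^2}{\eta\beta}\Big\rceil+2,\qquad B=\Big\lceil dT|\mathcal T|\Big(1+\frac{128\Gamma^2}{\beta^2}\Big)\Big\rceil .$$

**One step.** Let $V^*=V^{\rm c}$ in Stage I and $V^*=V^\circ$ in Stage II. Call a step *accurate* if both of the following hold at every grid level:

- the batch losses of $V$ and $V^*$ are within $\beta/8$ of their risks;
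- the batch gradient at $V$ has norm at most $2\Gamma$.

Given the past, if $\|V\|_F\le4\Lambda$, Chebyshev's inequality shows that a step is inaccurate with probability at most $1/(dT)$.

Suppose an accurate step updates $V$ to $V^+$ at level $\tau$. The batch loss of $V$ exceeds $R(\tau)+\beta/2$, while that of $V^*$ is at most $R(\tau)+\beta/4$. The batch loss is convex in the unfrozen weights, and $V-V^*$ is supported on them. Hence

$$\|V^+-V^*\|_F^2\le\|V-V^*\|_F^2-\frac{\eta\beta}2+4\eta^2\Gamma^2=\|V-V^*\|_F^2-\frac{\eta\beta}4.\tag{16}$$

**Termination.** As long as all steps are accurate, (16) has the following consequences. Stage I stays within distance $\Lambda$ of $V^{\rm c}$ and makes at most $4\Lambda^2/(\eta\beta)$ updates. Stage II starts and stays within distance $3\Lambda$ of $V^\circ$, and makes at most $36\Lambda^2/(\eta\beta)$ updates. In particular, $\|V\|_F\le4\Lambda$ throughout.

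Take a union bound over the first inaccurate step. With probability at least $1-1/d$, all steps are accurate and training ends within $T$ steps.

At termination, the risk is at most $R(\tau)+5\beta/8$ on the grid. For any other $\tau$, round up to the next grid point. This changes the risk by at most $\beta/4$. It does not increase $R$, because $\tau_1\in\mathcal T$ and $R$ is nonincreasing on each side of $\tau_1$. This proves (5). □

## G. Generalization

We prove Theorem 4 on the events of Appendices D–F.

**The Bayes risk.** By Lemma 3, the Bayes risk at level $\tau\ge\alpha$ is at least $\mathcal E-P(\tau)\ge(1-2p)\mathcal E$. By (12), it is at most $\mathcal E+d^{-K-2}$ at every level. Since $\alpha=o(\tau_{\max})$, its high-noise average is $(1+o(1))\mathcal E$. This gives both lower bounds in (a).

**Part (a).** Integrating (5) and using $m\ge d^{2-c_0+2\delta}$,
$$\mathcal L_{\rm high}(g_{\rm joint})\le(1+o(1))\mathcal E+O\Big(\frac{d^{2+\delta}\alpha^3\log^{3/2}d}m\Big)=(1+o(1))\mathcal E .$$
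Let $g_{\rm std}$ be $\zeta$-converged with $\zeta=o(\alpha^3)$. Comparison with $g^{\rm c}$ gives $\mathcal L_{\rm unif}(g_{\rm std})\le(1+o(1))\mathcal E$. The high-noise interval has probability $1-o(1)$, so the same bound holds for $\mathcal L_{\rm high}(g_{\rm std})$.

**Part (b).** The bound for $g_{\rm joint}$ is (5). For $g_{\rm std}$, we have $\gamma=o(1)$ and $\alpha^3\tau_{\max}=\Theta(\mathcal E\tau_1)$. So (10) and (11) give $Z=o(\mathcal E\tau_1)$, and the low-noise average of $F$ is $o(\mathcal E)$. Since $|H|\le\sqrt{\mathcal EF}$, the average fine risk is $(1+o(1))\mathcal E$.

It remains to bound the error orthogonal to $\mathbf M_2$. We may replace that part of the output by $g^{\rm c}$ without changing the fine risk. By $\zeta$-convergence and (12), its uniform average is at most $d^{-K-2}+\zeta$. Its low-noise average is therefore $O((d^{-K-2}+\zeta)/\alpha)=o(\mathcal E)$.

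**Part (c).** Fix $\theta\in(0,1)$. If $\mathcal L_{\rm low}\le(1-\theta)\mathcal E$ and $m=o(d^{2-c_0})$, then (3) gives $\mathcal L_{\rm high}=\omega(\mathcal E)$, contrary to the hypothesis.

**Part (d).** For $m\ge d^{2+2\delta}$ and $K\ge3$, (5) gives
$$\int_{\tau_{\min}}^{\tau_{\max}}\big(\mathcal L(g_{\rm joint};\tau)-\mathcal E\big)\,d\tau\le-\frac{\mathcal E\tau_1}2+\mathcal E\alpha d^{-\delta/50}+Cd^{-\delta}\alpha^3\log d+d^{-K}=-\Big(\frac12-o(1)\Big)\mathcal E\tau_1 .$$
The network $g_{\rm std}$ has the same hidden layer and is $o(\alpha^3)$-converged, so it satisfies the same final bound.

Let $\tau_2=2\alpha/\sqrt{\log d}$. Lemma 3 gives
$$\int_{\tau_2}^{\tau_{\max}}P\le2p\mathcal E\alpha\,(d^{1/4}+1)=o(\mathcal E\tau_1).$$
By (6), $\mathcal L-\mathcal E\ge-P$. It follows that
$$\int_{\tau_{\min}}^{\tau_2}\big(\mathcal L(g_{\rm std};\tau)-\mathcal E\big)\,d\tau\le-\frac{\mathcal E\tau_1}3 .$$
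The interval has length at most $\tau_2$, and $\tau_1/\tau_2=\kappa_2/2$. This proves (d) and completes the proof of Theorem 4. □
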